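# The domain of optimality of linear plug-in classifiers over Besov spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

In regression with $\mathbb L_p$-loss, $p<\infty$, linear estimators such as the local multi-resolution projection estimator (LMPE) can be rate optimal over $B^s_{\tau,\infty}$ only if $\tau\ge p$. We solve the corresponding problem in binary classification. We assume $s>d(1/\tau-1)_+$, a margin condition of exponent $\alpha>0$, and a design density bounded above and below on the unit cube or on a regular subset of it. Our lower bounds require that the constants of the model are not too restrictive.

Outside an explicit range where the risk is exponentially small, we determine up to constants the minimax excess risk among all classifiers given by the sign of an affine function of the labels, with arbitrary design-dependent weights. A single-level local projection attains it (Theorem 2.1). We also determine the unrestricted minimax risk up to constants, apart from a logarithmic gap in part of the range $\tau<1/2$ (Theorem 2.2). With $\sigma=s-d/\tau$ and $k=\lfloor d/\alpha\rfloor$, linear rules then lose a power of $n$ in exactly two cases: when $\sigma<d/\alpha$ and $\tau<1$, and when $d\ge2$, $d/\alpha<\sigma<(d-1)/(\alpha-1/k)$ and $\tau<1+1/k$. A multi-level rule attains the unrestricted rates adaptively, up to logarithms (Theorem 2.3).

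AMS SUBJECT CLASSIFICATIONS: Primary 62G05, 62H30; Secondary 62G08.

KEY-WORDS: Classification; Margin assumption; Linear estimators; Besov spaces; Multi-resolution analysis

## 1 Introduction

### 1.1 The classification problem

We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)\in\mathcal E\times\{-1,1\}$, where $\mathcal E=[0,1]^d$. Write $f(x)=\mathbb E[Y|X=x]$ and $\operatorname{sign}0=1$. The excess risk of a classifier $\hat g$ is

$$\mathcal T(\hat g)=\int|f(x)|\,e(f,x)\,\mathbb P_X(dx),\qquad e(f,x)=\mathbb P\big(\hat g(x)\ne\operatorname{sign}f(x)\big).$$

Fix $\alpha>0$, $\tau\in(0,\infty]$, $s>d(1/\tau-1)_+$ and an integer $r>s$. Let $\Delta^r_y$ be the $r$-th difference of step $y$. For a cube $Q$, let $Q_y=\{x:[x,x+ry]\subset Q\}$. We assume that $f$ lies in a ball of $B^s_{\tau,\infty}(\mathcal E)$ and satisfies the margin assumption of [12, 1].

**(B)** $|f|\le1$ on $\mathcal E$, and $|f|_B:=\sup_{y\ne0}|y|^{-s}\|\Delta_y^rf\|_{\mathbb L_\tau(\mathcal E_y)}\le M$.

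**(MA)** $\mathbb P_X(0<|f|\le y)\le C_*y^\alpha$ for all $y>0$.

The design has an unknown density $\mu$. We treat both the setting of [14] and the strong density assumption of [1]. Below, $B(x,\rho)$ is a ball for the sup-norm.

**(CS1)** $0<\mu_{\min}\le\mu\le\mu_{\max}$ on $\mathcal E$.

**(RS)** These bounds hold on a closed set $A\subset\mathcal E$, $\mu=0$ outside $A$, and $|A\cap B(x,\rho)|\ge c_0\rho^d$ for all $x\in A$ and $\rho\le1$.

Thus (CS1) is the case $A=\mathcal E$. Choose one of the two, and let $\mathcal P$ be the set of laws that satisfy it together with (B) and (MA).

We call a classifier *linear* if

$$\hat g(x)=\operatorname{sign}\Big(w_0(x)+\sum_{i=1}^nw_i(x)Y_i\Big),\tag{1}$$

where the $w_i(x)$ are arbitrary measurable functions of $(x,X_1,\dots,X_n)$. This covers the plug-in rules built on the LMPE, local polynomials, nearest neighbors, splines and kernel ridge regression, as long as their tuning does not use the labels. Our aim is to compare

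$$R_n=\inf_{\hat g}\sup_{\mathcal P}\mathcal T(\hat g)\qquad\text{and}\qquad R_n^{\rm lin}=\inf_{\hat g\text{ linear}}\sup_{\mathcal P}\mathcal T(\hat g).$$

The symbols $\lesssim$, $\asymp$, $c$, $C$ involve constants that depend only on the parameters of $\mathcal P$. The upper bounds on these risks hold for all values of the parameters. For the lower bounds, and hence in every two-sided statement, we make the following standing assumption.

**(K)** $\mu_{\min}\le1$, $\mu_{\max}\ge2$, $c_0$ is small enough and $C_*$ is large enough, in terms of $d,r,s,\tau,\alpha,M$.

### 1.2 Construction of the classifiers

For $j\ge2$, let $\mathcal F_j$ be the partition of $\mathcal E$ into cubes of side $h=2^{-j}$. To each cell $\mathcal H\in\mathcal F_j$, attach a cube $\mathcal H^*\subset\mathcal E$ of side $3h$ that contains all points of $\mathcal E$ within sup-distance $h$ of $\mathcal H$. On $\mathcal H$, let $\hat f_j$ be the least-squares fit of a polynomial of degree less than $r$ to the data falling in $\mathcal H^*$. If there are several fits, take the one of least $\mathbb L_2(\mathcal H^*)$-norm. The *single-level classifier* $\operatorname{sign}\hat f_j$ is linear.

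This is the construction of Monnier [13, 14], with polynomials and enlarged cells so as to cover (RS). Under (CS1), $\hat f_j$ may instead be the LMPE itself. In that case $\mathcal H^*=\mathcal H$, the fit uses the Daubechies scaling functions of order $r$ and level $j$ that meet $\mathcal H$, and it is set to zero when the local Gram matrix has an eigenvalue below $1/\log n$. Our proofs cover both versions.

Next, take a level $j_0\ge2$ and thresholds $0=\lambda_{j_0}<\lambda_{j_0+1}<\cdots$ tending to infinity. Let $J$ be the last level with $\lambda_J\le1$. The *multi-level classifier* follows the finest significant level:

$$\hat g(x)=\operatorname{sign}\hat f_{\hat\jmath(x)}(x),\qquad\hat\jmath(x)=\max\{j_0\le j\le J:|\hat f_j(x)|\ge\lambda_j\}.\tag{2}$$

This kind of selection goes back to Lepski's method [11], and the same stopping rule is used for nearest neighbors in [2]. Letting the thresholds grow with $j-j_0$ in order to avoid logarithms is an idea of [6]. We write $t_j=(2^{jd}/n)^{1/2}$.

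## 2 Results

The LMPE was introduced in [13] to build plug-in classifiers over Lipschitz classes. In [14] its regression theory was extended to Besov spaces. There it is nearly minimax in $\mathbb L_p$-loss, $2\le p<\infty$, when $\tau\ge p$, and linear estimators cannot go further [8, 9]. We ask what replaces the condition $\tau\ge p$ in classification, the problem for which the estimator was designed.

The usual lower bounds for linear estimators rest on the convexity of their risk as a function of $f$ (see [8, 10]). They do not apply here. Neither the excess risk nor (MA) is convex, and the statistic in (1) need not estimate $f$, since only its sign is used. We know of no earlier lower bound specific to the rules (1) over Besov classes.

As for unrestricted classifiers, Yang [16] found the rates without a margin assumption. For Hölder classes under (RS), Audibert and Tsybakov [1] obtained the rate $n^{-s(1+\alpha)/(2s+d)}$ and proved it optimal when $\alpha s\le d$. For Besov classes with $d/\tau<s\le2$ and an arbitrary design, Binev, Cohen, Dahmen and DeVore [3] obtained the upper bound $(\log n/n)^{s(1+\alpha)/((2+\alpha)s+d)}$.

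Put $\sigma=s-d/\tau$ and $k=\lfloor d/\alpha\rfloor$. Polynomial rates occur only under the following non-degeneracy condition (compare [1, Proposition 3.4]).

**(ND)** Under (CS1): $\alpha\le1$ or $\alpha(s-1/\tau)\le1$. Under (RS): $\alpha\le d$ or $\alpha\sigma\le d$.

**Proposition 2.1.** *If (ND) fails, then $R_n\le R_n^{\rm lin}\lesssim e^{-cn}$.*

We call the regime *flat* if $\alpha\sigma\le d$ and *steep* if $\alpha\sigma>d$. In the steep regime, (ND) implies $k\ge1$, and it implies $\alpha\le1$ under (CS1). Set

$$(\delta,\kappa)=\begin{cases}(d,\,0)&\text{flat regime},\\(d-1,\,1/k)&\text{steep regime},\end{cases}\qquad a=\alpha\vee\kappa,\qquad p=1+\kappa,\qquad\Gamma=\delta-\sigma(a-\kappa).$$

We have $a=\alpha$, except in the steep regime with $d=1$, where $a=\kappa$ and $\Gamma=0$. In the flat regime $\Gamma\ge0$. For $\nu\in(0,\infty]$ and $S>0$, define

$$S(\nu)=\sigma+\frac{\Gamma_+}{\nu+a-\kappa},\qquad\psi_n(S)=n^{-\frac{S(1+a)}{2S+d}}.$$

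Our main result gives the best rate available to linear classifiers.

**Theorem 2.1.** *Assume (ND) and (K). Let $S_{\rm lin}=s\tau/(1+\alpha)$ if $\sigma<0$ and $\tau<1$, and let $S_{\rm lin}=S(\tau\vee p)$ otherwise. Then*

$$R_n^{\rm lin}\asymp\psi_n(S_{\rm lin}).$$

*This rate is attained by the single-level classifier with $2^j\asymp n^{1/(2S_{\rm lin}+d)}$.*

The next theorem gives the benchmark. Put $\eta=\delta+\sigma\tau-d(p-\tau)/2$, with $\eta=\infty$ if $\tau=\infty$.

**Theorem 2.2.** *Assume (ND) and (K). If $\eta>0$ or $\Gamma\le0$, then*

$$R_n\asymp\psi_n(S(\tau)).$$

*In the remaining case, which requires the steep regime and $\tau<1/2$,*

$$n^{-\frac{\delta+\sigma p}{2\sigma+d}}\lesssim R_n\lesssim(\log n)^3\,n^{-\frac{\delta+\sigma p}{2\sigma+d}}.$$

In the flat regime, the rate is $n^{-s(1+\alpha)/(2s+d+\alpha d/\tau)}$. Comparing the two theorems gives the domain we are after.

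**Corollary 2.1.** *Assume (ND) and (K). If $\tau\ge p$ or $\Gamma\le0$, then $R_n^{\rm lin}\asymp R_n$. Otherwise $R_n^{\rm lin}/R_n\gtrsim n^c$ for some $c>0$. Explicitly:*

| Parameters | Linear classifiers are minimax |
|---|---|
| $\sigma<d/\alpha$ | if and only if $\tau\ge1$ |
| $d\ge2$ and $d/\alpha<\sigma<\dfrac{d-1}{\alpha-1/k}$ | if and only if $\tau\ge1+1/k$ |
| all other cases | for every $\tau$ |

*Proof.* In the first case $S_{\rm lin}=S(\tau)$, and $\tau\ge p$ implies $\eta>0$. In the second, $\sigma<S_{\rm lin}<S(\tau)$, which settles the case $\eta>0$. If $\eta\le0$, the exponent of $\psi_n(S_{\rm lin})$ equals $(\delta+\sigma p)/(2S_{\rm lin}+d)$, which is less than $(\delta+\sigma p)/(2\sigma+d)$. ∎

In the first row, classification behaves like $\mathbb L_1$-estimation, whatever the margin exponent. The gain of nonlinear methods in quadratic loss for $1\le\tau<2$ disappears. In the second row, smoothness and margin together force $f$ to vanish to order at most $k$, and the critical index becomes the step function $1+1/\lfloor d/\alpha\rfloor$.

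The domain is not monotone in $s$. For instance, under (CS1) with $d=2$, $\alpha=3/4$ and $\tau=1$, the LMPE classifier is minimax for $s\le14/3$ and for $s\ge6$. No linear classifier is minimax in between.

Under (ND), the rate is super-fast, that is faster than $1/n$, exactly when $\sigma(\alpha-1)>d$. This can happen only under (RS), and it implies $\Gamma<0$. Hence the single-level classifier attains every super-fast polynomial minimax rate.

Finally, knowledge of the parameters can be dispensed with.

**Theorem 2.3.** *The classifier (2) with $j_0=2$ and $\lambda_j=t_j\log n$ for $j>2$ uses no parameter of $\mathcal P$ other than $d$ and $r$. Under (ND) and (K), it satisfies*

$$\sup_{\mathcal P}\mathcal T(\hat g)\lesssim(\log n)^{3+a}R_n.$$

## 3 Proofs

**Remark 3.1.** We may assume that $n$ is large. By (MA) and Lemma 3.2 below, $\mathbb P_X(0<|f|\le y)\lesssim y^a$ under (ND). Splitting dyadically according to the size of $|f|/t$ gives, for all $t>0$,

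$$\int|f|\mathbb 1_{\{|f|\le t\}}d\mathbb P_X+\int|f|e^{-cf^2/t^2}d\mathbb P_X\lesssim t^{1+a}.\tag{3}$$

We also record that, when $\Gamma\ge0$ and $\nu<\infty$,

$$t=h^{S(\nu)}\quad\Longrightarrow\quad t^{p-\nu}h^{\delta+\sigma\nu}=t^{1+a}.\tag{4}$$

### 3.1 Proof of Theorem 2.1

**Upper bound.** Write $S=S_{\rm lin}$, $h=2^{-j}$ and $t=h^S$. Then $t\asymp t_j$ and $t^{1+a}\asymp\psi_n(S)$. A wrong sign at $x$ implies $|\hat f_j(x)-f(x)|\ge|f(x)|$. With $D_j$ as in Lemma 3.1, that lemma and (3) give

$$\mathcal T(\operatorname{sign}\hat f_j)\lesssim t^{1+a}+I,\qquad I=\int|f|\mathbb 1_{\{t<|f|\le2D_j\}}d\mathbb P_X.$$

If $S=\sigma$, then $\sigma>0$ and $D_j\lesssim t$, so $I\lesssim t^{1+a}$ by (3). Otherwise $\tau<\infty$ and $\Gamma>0$, and there are three cases.

In the flat regime with $\tau\ge1$, we have $I\lesssim t^{1-\tau}\|D_j\|_\tau^\tau\lesssim t^{1-\tau}h^{s\tau}$. This equals $t^{1+a}$ by (4).

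In the flat regime with $\tau<1$,

$$I\lesssim\|D_j\|_\infty^{1-\tau}\|D_j\|_\tau^\tau\lesssim h^{\sigma_+(1-\tau)+s\tau}.$$

The right side is $h^{d+\sigma}$ if $\sigma\ge0$ and $h^{s\tau}$ if $\sigma<0$. In both cases it equals $t^{1+a}$.

In the steep regime, put $\nu=\tau\vee p$. Lemma 3.2 and (4) give

$$I\lesssim\sum_{\mathcal H:\,2D_{\mathcal H}>t}h^\delta D_{\mathcal H}^{p}\lesssim t^{p-\nu}h^\delta\sum_{\mathcal H}D_{\mathcal H}^\nu\lesssim t^{p-\nu}h^{\delta+\sigma\nu}=t^{1+a}.$$

**Lower bound.** If $\tau\ge p$ or $\Gamma\le0$, it follows from the bound $R_n\gtrsim\psi_n(S(\tau))$, proved independently in Section 3.3. Assume therefore that $\tau<p$ and $\Gamma>0$.

The idea is that a linear rule which detects a wide signal of small height $t$ must answer a narrow reversal of large height $u$ with the wrong sign. Put

$$h=n^{-1/(2S+d)},\quad t=h^S,\quad u=h^{\sigma_+},\quad N=\lfloor t^{a-\kappa}h^{-\delta}\rfloor,\quad N_1=\lfloor(h^\sigma/u)^\tau\rfloor.$$

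Then $t\le u$ and $nh^dt^2=1$. The definition of $S_{\rm lin}$ reads $t^{1+a}=(h^\sigma/u)^\tau u^ph^\delta$. Hence $1\le N_1\le N$ and

$$Nh^\delta t^p\asymp N_1h^\delta u^p\asymp t^{1+a}.\tag{5}$$

Take the design and the functions of Proposition 3.1, with $c_1\le c_2/2$, where $c_2$ comes from Lemma 3.3. Let $\hat g$ be a linear classifier with maximal risk $R$.

Fix $x\in W_i\cap V_l$. Let $\xi^+,\xi^-$ be admissible vectors that differ only in that $\xi_i^\pm=\pm1$. At $x$, the functions $g_l^0$ and $f_{1,\xi^-}$ are negative, while $g_l^1$ and $f_{0,\xi^+}$ are positive. Moreover,

$$g_l^1-g_l^0=c_1tG,\qquad f_{0,\xi^+}-f_{1,\xi^-}=c_1u(2\phi_i-G).$$

Condition on the design points, whose law is the same for all four functions. Write $w=(w_m(x))_{1\le m\le n}$ and $\langle w,F\rangle=\sum_mw_m(x)F(X_m)$. Let $n_i$ be the number of design points in $\{\phi_i\ne0\}$.

Suppose that all four conditional error probabilities at $x$ are at most $\epsilon_0$. Lemma 3.3, applied to each of the two pairs, yields

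$$2c_2\|w\|_2<c_1t\langle w,G\rangle<2c_1t\langle w,\phi_i\rangle\le2c_1t\|w\|_2\sqrt{n_i}.$$

This forces $n_i>c_2^2/(c_1t)^2\ge4t^{-2}$. Since $\mathbb En_i\le2nh^d=2t^{-2}$, that event has probability at most $1/2$. Consequently,

$$e(g_l^0,x)+e(g_l^1,x)+e(f_{1,\xi^-},x)+e(f_{0,\xi^+},x)\ge\epsilon_0/2.\tag{6}$$

Split $\{1,\dots,N\}$ into at most $2N/N_1$ groups of size at most $N_1$. For a group $\mathcal I$, let $\mathbb E_{\mathcal I}$ denote the average over the vectors $\xi$ with entries $\pm1$ on $\mathcal I$ and $0$ elsewhere. Averaging (6) shows that, for $i\in\mathcal I$ and $x\in W_i$,

$$\frac{\epsilon_0}2\le\sum_{l=1}^L\sum_{\gamma=0}^1\mathbb 1_{V_l}(x)e(g_l^\gamma,x)+2\sum_{\gamma=0}^1\mathbb E_{\mathcal I}\,e(f_{\gamma,\xi},x).$$

Integrate over $W_i$, then sum over $i\in\mathcal I$ and over the groups. Since $|g_l^\gamma|\gtrsim t$ on $V_l$ and $|f_{\gamma,\xi}|\gtrsim u$ on $\bigcup_iW_i$, we obtain

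$$Nh^\delta u^\kappa\lesssim\Big(\frac ut\Big)^\kappa\frac Rt+\frac N{N_1}\frac Ru.$$

Thus $R\gtrsim\min(Nh^\delta t^p,N_1h^\delta u^p)$, and (5) concludes the proof. ∎

### 3.2 Useful results for the proof of Theorem 2.1

**Lemma 3.1.** *For each law in $\mathcal P$ and each $h=2^{-j}$, $j\ge2$, there is a deterministic function $D_j\ge0$ such that, for $\mathbb P_X$-almost all $x$ and all $0<y\le1$,*

$$\mathbb P\big(|\hat f_j(x)-f(x)|\ge D_j(x)+y\big)\le Ce^{-cy^2/t_j^2}.$$

*It satisfies $\|D_j\|_\tau\lesssim h^s$ and $\|D_j\|_\infty\lesssim h^{\sigma_+}$. If $\sigma>0$, it takes a constant value $D_{\mathcal H}$ on each cell, and $\|(D_{\mathcal H})\|_{\ell_\tau}\lesssim h^\sigma$.*

*Proof.* Let $\mathcal H$ meet $A$. Every function $v$ in the local fitting space satisfies

$$\|v\|^2_{\mathbb L_\infty(\mathcal H^*)}\lesssim h^{-d}\int_{\mathcal H^*}v^2\,d\mathbb P_X.$$

For polynomials, this follows from $|A\cap\mathcal H^*|\gtrsim h^d$ and from (13), applied to the half of $A\cap\mathcal H^*$ where $|v|$ is smallest. For the LMPE, it follows from the uniform lower bound on the population Gram matrices proved in [13].

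Choose a basis $(v_m)$ of the fitting space that is orthonormal in $\mathbb L_2(\mathcal H^*,\mathbb P_X)$, and extend it by zero. Then $\|v_m\|_\infty\lesssim h^{-d/2}$. By Bernstein's inequality, its empirical Gram matrix is at least half the identity, outside an event of probability $Ce^{-cnh^d}$. When this holds, the spectral threshold of the LMPE is inactive for large $n$.

Take $P_{\mathcal H}$ and $b_{\mathcal H}$ from Lemma 4.1. The polynomial $P_{\mathcal H}$ belongs to the fitting space. So, outside the exceptional event,

$$\|\hat f_j-P_{\mathcal H}\|_{\mathbb L_\infty(\mathcal H)}\lesssim h^{-d/2}\max_m|Z_m|,\qquad Z_m=\frac1n\sum_iv_m(X_i)\big(Y_i-P_{\mathcal H}(X_i)\big).$$

We have $|\mathbb EZ_m|\lesssim h^{d/2}b_{\mathcal H}$. The summands are $O(h^{-d/2})$ and have bounded variance. Bernstein's inequality therefore bounds the probability of a deviation $ch^{d/2}y$ by $2e^{-c'nh^dy^2}$.

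On $\mathcal H$, take $D_j=Cb_{\mathcal H}$ if $\sigma>0$, and $D_j=|f-P_{\mathcal H}|+Cb_{\mathcal H}$ otherwise. The norm bounds follow from Lemma 4.1. ∎

**Lemma 3.2.** *Assume $\alpha\sigma>d$, and take the continuous version of $f$. At every $x\in A$ with $f(x)\ne0$, we have $\max_{|\beta|\le k}|\partial^\beta f(x)|\ge c$. If $k\ge1$, then for every cube $\mathcal H\subset\mathcal E$ of side $h$ and every $y>0$,*

$$\mathbb P_X\big(\mathcal H\cap\{0<|f|\le y\}\big)\lesssim h^{d-1}y^{1/k}.$$

*Proof.* Choose $\sigma_1$ with $d/\alpha<\sigma_1<\min(\sigma,k+1)$. By the Besov embedding theorem, $f$ is bounded in $C^{\sigma_1}(\mathcal E)$. Its Taylor polynomial $T$ of degree $k$ at $x$ thus satisfies $|f-T|\lesssim\rho^{\sigma_1}$ on $B(x,\rho)\cap\mathcal E$.

Put $m(\rho)=\max_{|\beta|\le k}|\partial^\beta f(x)|\rho^{|\beta|}$. As $f(x)\neq0$, the ratio $m(\rho)/\rho^{\sigma_1}$ decreases continuously from $\infty$ to $0$. Choose $\rho$ at which it equals a large constant $K$. If $\rho\ge1$, then $m(1)\ge K$ and the first claim holds.

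Suppose $\rho<1$. If $f$ vanished on half of $A\cap B(x,\rho)$, then (13) would give $\sup_{B(x,\rho)}|T|\lesssim\rho^{\sigma_1}$. This implies $m(\rho)\lesssim\rho^{\sigma_1}$, which is impossible for $K$ large. Hence $0<|f|\lesssim\rho^{\sigma_1}$ on a set of probability at least $c\rho^d$. Now (MA) gives $\rho^d\lesssim\rho^{\alpha\sigma_1}$, so $\rho\ge c$. It follows that $m(1)\ge m(\rho)\ge c'$.

For the second claim, we may assume that $y$ is below a small constant, since the bound is otherwise trivial. By subdividing $\mathcal H$, we may assume the same of $h$.

Take $x\in A\cap\mathcal H$ with $0<|f(x)|\le y$, if there is one. By the first claim, $|\partial_\omega^if(x)|\ge c$ for some unit vector $\omega$ and some $1\le i\le k$. By Hölder continuity, the bound $c/2$ holds throughout $\mathcal H$. By (14), each line parallel to $\omega$ meets $\mathcal H\cap\{|f|\le y\}$ in length $O(y^{1/i})=O(y^{1/k})$. Fubini's theorem concludes. ∎

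**Lemma 3.3.** *There are absolute constants $\epsilon_0,c_2>0$ with the following property. Let $Y_1,\dots,Y_n$ be independent signs, with mean vector $m^-$ under $\mathbb P_-$ and $m^+$ under $\mathbb P_+$, both in $[-1/2,1/2]^n$. Let $\Lambda=w_0+\sum_{i=1}^nw_iY_i$. If $\mathbb P_-(\Lambda\ge0)\le\epsilon_0$ and $\mathbb P_+(\Lambda<0)\le\epsilon_0$, then*

$$\sum_{i=1}^nw_i(m_i^+-m_i^-)>2c_2\|w\|_2,\qquad w=(w_1,\dots,w_n).$$

*Proof.* The hypotheses exclude $w=0$, so normalize $\|w\|_2=1$. Under either law, $Z=\Lambda-\mathbb E\Lambda$ satisfies $3/4\le\mathbb EZ^2\le1$ and $\mathbb EZ^4\le6$. Hölder's inequality gives $\mathbb EZ_+=\mathbb EZ_-=\mathbb E|Z|/2\ge2c_2$ for an absolute constant $c_2$. By the Paley–Zygmund inequality, $\mathbb P(Z\ge c_2)$ and $\mathbb P(Z\le-c_2)$ both exceed an absolute constant $\epsilon_0$. The hypotheses then force $\mathbb E_-\Lambda<-c_2$ and $\mathbb E_+\Lambda\ge c_2$. ∎

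The next construction places the wide signals and the narrow ones on a common design. This is needed because the weights in (1) may depend on the design points.

**Proposition 3.1.** *Assume (ND) and (K), and let $c_1$ be a small enough constant, fixed before $C_*$. Let $0<t\le u\le1$, $0<h\le1$ and the integers $1\le N_1\le N$ satisfy*

$$Nh^\delta\le t^{a-\kappa},\qquad uN_1^{1/\tau}\le h^\sigma.\tag{7}$$

*Call $\xi\in\{-1,0,1\}^N$ admissible if it has at most $N_1$ nonzero entries. There exist a design allowed in $\mathcal P$, functions $G,\phi_1,\dots,\phi_N,F_0,\dots,F_L$, disjoint sets $W_1,\dots,W_N$, and sets $V_1,\dots,V_L$ that cover $\bigcup_iW_i$, with the following properties.*

*(a) $0\le\phi_i\le1$, $\mathbb P_X(\phi_i\ne0)\le2h^d$, $\mathbb P_X(W_i)\gtrsim h^\delta u^\kappa$ and $L\lesssim(u/t)^\kappa$.*

*(b) For $\gamma\in\{0,1\}$ and $1\le l\le L$, the function $g_l^\gamma=F_l+c_1t\gamma G$ satisfies $(2\gamma-1)g_l^\gamma\ge c_1t/4$ on $V_l$.*

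*(c) For $\gamma\in\{0,1\}$ and admissible $\xi$, put $f_{\gamma,\xi}=F_0+c_1u(\gamma G+\sum_i\xi_i\phi_i)$. On $W_i$, this function is at least $c_1u/4$ if $\gamma+\xi_i\ge1$, and at most $-c_1u/4$ otherwise.*

*(d) All the functions $g_l^\gamma$ and $f_{\gamma,\xi}$ are bounded by $1/2$ and satisfy (B) and (MA).*

*Proof.* Let $v\in\{t,u\}$ and $\theta=\gamma G+\sum_i\xi_i\phi_i$, with $\xi=0$ for the functions in (b). We shall have $-1\le\theta\le2$. The design is uniform on a set $A$ with $|A|\ge1/2$. We take $A=\mathcal E$, except under (RS) with $\alpha>1$, which we call the *perforated case*. It suffices to check (MA) for $y\le1$.

**Flat regime.** Let $\beta=1/\alpha$ under (CS1) with $\alpha>1$, and $\beta=1$ otherwise. Fix a nonincreasing function $\varphi$ equal to $1$ on $[0,1/8]$ and to $0$ on $[3/8,\infty)$. We require it to be smooth away from $1/4$, and to satisfy, near that point,

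$$\varphi(z)=\tfrac12-\operatorname{sign}(z-\tfrac14)\,|z-\tfrac14|^\beta.$$

Let $x_0$ be the center of $\mathcal E$, and put $\varepsilon=t^{\alpha/d}$ and $\ell=h/(64d)$. By (7), the Euclidean ball of center $x_0$ and radius $\varepsilon/32$ contains $N$ non-overlapping cubes of side $\ell$. Call their centers $x_1,\dots,x_N$ and put

$$\phi_i=\varphi(|x-x_i|/\ell),\qquad G=\varphi(2|x-x_0|/\varepsilon),\qquad W_i=\{|x-x_i|\le\ell/8\}.$$

Take $L=1$ and $V_1=\bigcup_iW_i$. Let $\chi_0$ be a smooth nondecreasing function equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. Our functions are

$$f=c_1\big[v(\theta-\tfrac12)-\Psi_v\big],\qquad\Psi_v(x)=|x-x_0|^{d/\alpha}\chi_0\big(|x-x_0|/v^{\alpha/d}\big).$$

Taking $\theta=0$ defines $F_0$ for $v=u$ and $F_1$ for $v=t$. Since $\Psi_v$ vanishes on the support of $G$, properties (a), (b) and (c) hold.

If $\beta<1$, then $s\le\beta+1/\tau$ by (ND). Lemma 4.2 therefore gives

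$$|f|_B\lesssim c_1\big(1+u\varepsilon^{-\sigma}+uN_1^{1/\tau}h^{-\sigma}\big)\lesssim c_1,$$

where we used (7) and $h\le\varepsilon\le1$. So (B) holds and $|f|\le1/2$ when $c_1$ is small.

We turn to (MA). For $y\ge c_1v/2$, the set $\{|f|\le y\}$ lies in a ball of radius $O(y^{\alpha/d})$, as required. For $y<c_1v/2$, it lies in the transition shells of $G$ and of the $\phi_i$. Its volume is then at most

$$C(\varepsilon^d+Nh^d)(y/v)^{1/\beta}\lesssim v^\alpha(y/v)^{1/\beta}.$$

This is $O(y^\alpha)$ outside the perforated case, because there $1/\beta\ge\alpha$.

In the perforated case, remove from $\mathcal E$ the shells $\{\ell/8<|x-x_i|<3\ell/8\}$ and $\{\varepsilon/16<|x-x_0|<3\varepsilon/16\}$. Then $|f|\ge c_1v/2$ on the remaining set $A$. Each small cube retains a fixed fraction of its volume, in two pieces of fixed shape, and the large shell likewise has a fixed shape. Considering separately radii below $\ell$, between $\ell$ and $\varepsilon$, and above $\varepsilon$, we get (RS) with $c_0$ depending only on $d$.

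**Steep regime.** We work near a corner of $\mathcal E$, where hyperplane sections have small area. Use the coordinates $z=x_1+\dots+x_d$ and $x'=(x_2,\dots,x_d)$, whose Jacobian is $1$. Put

$$\ell=h/(8d),\qquad\varepsilon=\lceil N^{1/(d-1)}\rceil\ell,\qquad z_0=d\varepsilon,\qquad\rho_v=v^\kappa/(512d).$$

When $d=1$, there is no $x'$, (7) forces $N=1$, and we take $\varepsilon=\ell$. By (7), $\varepsilon\le1/(4d)$ and $\varepsilon^{d-1}\lesssim t^{a-\kappa}$. Since $\sigma>k$, (7) also gives $u^\kappa\le h$, that is $\rho_u\le\ell/64$.

Choose $N$ non-overlapping cubes of side $\ell$ in $[0,\varepsilon]^{d-1}$, with centers $x_i'$. Let $K_i$ be the concentric cubes of side $\ell/2$. Fix a smooth function $0\le\chi\le1$, equal to $1$ on $[-1/4,1/4]$ and supported in $(-1/2,1/2)$. Set

$$G=1,\qquad\phi_i=\chi\Big(\frac{z-z_0}\ell\Big)\prod_{m=2}^d\chi\Big(\frac{x_m-x'_{i,m}}\ell\Big).$$

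For $|\zeta-z_0|\le\ell/8$, our functions are

$$f=c_1v\Big[\Big(\frac{z-\zeta}{\rho_v}\Big)^k-3+\theta\Big].\tag{8}$$

When $z$ lies in the interval $I(\zeta,v)=\zeta+\rho_v[(9/4)^\kappa,(11/4)^\kappa]$, the bracket lies in $[\theta-3/4,\theta-1/4]$.

Define $F_0$ by taking $(v,\zeta,\theta)=(u,z_0,0)$, and put $W_i=\{x'\in K_i,\ z\in I(z_0,u)\}$. Let $\varpi$ be the length of $I(z_0,t)$. The intervals $I(\zeta,t)$, $\zeta\in z_0+\varpi\mathbb Z$, tile the line. Those that meet $I(z_0,u)$ correspond to points $\zeta_1,\dots,\zeta_L$ with $L\lesssim(u/t)^\kappa$ and $|\zeta_l-z_0|\le3\rho_u\le\ell/8$. Define $F_l$ by taking $(v,\zeta,\theta)=(t,\zeta_l,0)$, and put $V_l=\{z\in I(\zeta_l,t)\}$.

Properties (b) and (c) follow, and so does (a) when $A=\mathcal E$. The polynomial part of (8) has degree $k<r$, and $v/\rho_v^k$ is constant. Hence (B) and $|f|\le1/2$ follow from Lemma 4.2 and (7), for $c_1$ small.

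We now check (MA). If $y\ge c_1v$, then $|f|\le y$ implies $|z-\zeta|\lesssim y^\kappa$. The section of $\mathcal E$ at height $z$ has area $O(z^{d-1})$. Since $d\kappa\ge\alpha$,

$$|\{|f|\le y\}|\lesssim(\varepsilon+y^\kappa)^{d-1}y^\kappa\lesssim t^{a-\kappa}y^\kappa+y^{d\kappa}\lesssim y^\alpha.$$

Let $y<c_1v$. Outside the slab $\{|z-z_0|<\ell/4\}$, we have $|z-\zeta|\ge8\rho_v$, so $|f|\ge4c_1v$. Inside the slab, $3-\theta\in[1,4]$ depends only on $x'$. The roots in $z$ are then simple, with slope of order $v/\rho_v$. Hence

$$|\{|f|\le y\}|\lesssim\varepsilon^{d-1}\rho_v\,\frac yv\lesssim t^{a-\kappa}v^\kappa\,\frac yv.\tag{9}$$

If $\alpha\le1$, then $a\le1$, and (9) is $O(y^a)=O(y^\alpha)$.

Otherwise we are in the perforated case. As $\kappa\le1$, the bound (9) is still $O(y^a)$ for $y\gtrsim t$. It remains to choose $A$ so that $|f|\gtrsim t$ on $A$. Consider the set

$$z_0+\varpi\mathbb Z+\{\pm\rho_vm^\kappa:v\in\{t,u\},\ m\in\{1,2,3,4\}\},$$

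which has at most $16$ points per period $\varpi$. Cut the line into half-open intervals of length $\varpi/100$. Discard each interval that meets this set, together with its two neighbors. More than half of each period survives. Let $Z$ be the union of the closures of the surviving intervals that lie in $[z_0-\ell/4,z_0+\ell/4]$, and put

$$A=\{x\in\mathcal E:|z-z_0|\ge\ell/4\}\cup\bigcup_i\{x'\in K_i,\ z\in Z\}.$$

On the second part of $A$, $\theta$ is an integer and $z$ is at distance at least $\varpi/100$ from the roots of (8). There $|f|\gtrsim v\varpi/\rho_v\gtrsim t$, as needed. The set $Z$ fills at least a quarter of $I(z_0,u)$, so (a) still holds.

Finally, we check (RS). The part $\mathcal E\cap\{z\ge z_0+\ell/4\}$ is convex and contains a ball of fixed radius, so the volume bound holds there at all radii. In the corner simplex it holds at radii $O(\varepsilon)$. In the columns over the $K_i$ it holds at radii $O(\ell)$, by periodicity. In either case, a ball of larger radius contains a ball of half that radius centered in the first part. ∎

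### 3.3 Proof of Theorem 2.2

In the flat regime, $\eta=s\tau-d(1-\tau)/2>0$, because $s>d(1/\tau-1)_+$. In the steep regime with $\Gamma>0$, we have $d\ge2$, $\sigma>1$ and $p\le2$. Hence $\eta\ge\tau(\sigma+d/2)-1>2\tau-1$. This locates the exceptional case as stated.

**Lower bound.** We use Assouad's method, as in [1]. Apply Proposition 3.1 with $u=t$, $N_1=N$ and $nh^dt^2=1$, and consider the functions $f_{0,\xi}$ for $\xi\in\{-1,1\}^N$. They are bounded by $1/2$. Changing one sign therefore moves the law of the sample by a Kullback divergence $O(nh^dt^2)=O(1)$.

By the two-point inequality [15, Theorem 2.2], the two error probabilities at any $x\in W_i$ have a sum bounded below by a constant. Averaging over $\xi$ gives

$$R_n\gtrsim Nh^\delta t^p.\tag{10}$$

If $\Gamma\ge0$, take $h=n^{-1/(2S(\tau)+d)}$, $t=h^{S(\tau)}$ and $N=\lfloor t^{a-\kappa}h^{-\delta}\rfloor$. For $\tau<\infty$, (4) shows that $t^{a-\kappa}h^{-\delta}=(h^\sigma/t)^\tau\ge1$. For $\tau=\infty$, this quantity is $h^{-\Gamma}\ge1$, and $t=h^\sigma$. So (7) holds, and (10) gives $R_n\gtrsim\psi_n(S(\tau))$.

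In the exceptional case, we may also take $N=1$, $h=n^{-1/(2\sigma+d)}$ and $t=h^\sigma$. This gives $R_n\gtrsim h^{\delta+\sigma p}$.

If $\Gamma<0$, the regime is steep and $d\ge2$. Put $h=n^{-1/(2\sigma+d)}$, $t=h^\sigma$ and $h_1=t^{(a-\kappa)/\delta}$. Then $t^\kappa\le h_1\le h$, because $a\le d\kappa$ and $\Gamma<0$. Run the steep construction of Proposition 3.1 with $h_1$ in place of $h$, with $N=1$ and $u=t$, and use only $\xi=0$. The second condition in (7) is not needed: it served only to ensure $t^\kappa\le h_1$ and to control the $\phi_i$.

Replace $G=1$ by $G=\chi(z/h)$. This function still equals $1$ on the slab and takes values in $[0,1]$, so the proof of (MA) is unchanged. On $\mathcal E$ it coincides with a smooth bump of width $O(h)$, so $|tG|_B\lesssim1$ by Lemma 4.2. The laws given by $f_{0,0}$ and $f_{1,0}$ are at Kullback divergence $O(nh^dt^2)=O(1)$. These two functions have opposite signs on $W_1$, whose probability is at least $ch_1^\delta t^\kappa=ct^a$. Hence $R_n\gtrsim t^{1+a}=\psi_n(\sigma)$.

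**Upper bound.** If $\tau\ge p$ or $\Gamma\le0$, use the upper bound of Theorem 2.1. Otherwise, use (2) with

$$2^{j_0}\asymp n^{1/(2S(\tau)+d)},\qquad\lambda_j=(j-j_0)t_j,$$

and write $t=t_{j_0}$. In Lemma 3.4, the level $j_0$ contributes $O(t^{1+a})$. So do the exponential terms, since $\sum_i2^{id(1+a)/2}e^{-ci^2}<\infty$. The remaining terms are at most $(j-j_0)^2E_j$, where

$$E_j=t_j^{p-\tau}2^{-j(\delta+\sigma\tau)}=2^{-(j-j_0)\eta}E_{j_0},\qquad E_{j_0}\asymp t^{1+a}\ \text{ by (4)}.\tag{11}$$

If $\eta>0$, their sum is $O(t^{1+a})$.

If $\eta\le0$, then $\sigma>0$ and $E_j$ is nondecreasing. By Lemmas 3.1 and 3.4, the term of level $j$ can be dropped unless $t_j\lesssim2^{-j\sigma}$, that is unless $2^j\lesssim n^{1/(2\sigma+d)}$. There are $O(\log n)$ such levels. At each of them, and at $j_0$, we have $E_j\lesssim n^{-(\delta+\sigma p)/(2\sigma+d)}$. The result follows. ∎

### 3.4 A useful result for the proof of Theorem 2.2

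**Lemma 3.4.** *Assume (ND), and that $\lambda_{j+1}\lesssim\lambda_j$ for $j>j_0$. The risk of (2) is at most $\sum_{j=j_0}^JU_j$, where $U_j\lesssim\lambda_{j+1}^{1+a}$ for all $j$. For $j>j_0$ and $\tau<\infty$, we also have*

$$U_j\lesssim t_j^{1+a}e^{-c\lambda_j^2/t_j^2}+\lambda_j^{p-\tau}2^{-j(\delta+\sigma\tau)}.$$

*If $\lambda_j>6\|D_j\|_\infty$, this bound holds without its last term, also for $\tau=\infty$.*

*Proof.* Suppose that (2) errs at $x$, with $y=|f(x)|>0$. We claim that some level $j_0\le j\le J$ satisfies

$$y<2\lambda_{j+1}\qquad\text{and}\qquad|\hat f_j(x)-f(x)|\ge(y+\lambda_j)/3.\tag{12}$$

Let $j^*$ be the last level with $2\lambda_{j^*}\le y$. If $\hat\jmath<j^*$, then $|\hat f_{j^*}(x)|<y/2$, and $j^*$ satisfies (12). If $\hat\jmath\ge j^*$, the estimate at level $\hat\jmath$ is significant and has the wrong sign. Its error is then at least $y+\lambda_{\hat\jmath}$, so $\hat\jmath$ satisfies (12).

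Let $U_j$ be the $\mathbb P_X$-integral of $|f(x)|$ times the probability of (12). The first bound follows from (3). On $\{D_j<\lambda_j/6\}$, Lemma 3.1 bounds that probability by $Ce^{-c(f^2+\lambda_j^2)/t_j^2}$, and (3) gives the exponential term. What remains is at most

$$2\lambda_{j+1}\,\mathbb P_X\big(0<|f|<2\lambda_{j+1},\ D_j\ge\lambda_j/6\big).$$

In the flat regime, apply Markov's inequality to $D_j^\tau$. In the steep regime, at most $C(2^{-j\sigma}/\lambda_j)^\tau$ cells have $D_{\mathcal H}\ge\lambda_j/6$. By Lemma 3.2, each contributes a probability $O(2^{-j\delta}\lambda_j^\kappa)$. ∎

### 3.5 Proof of Theorem 2.3

Let $2^{j_1}\asymp n^{1/(2S(\tau)+d)}$. By the first bound of Lemma 3.4, the levels $j\le j_1$ contribute at most $C(t_{j_1}\log n)^{1+a}\lesssim(\log n)^{1+a}R_n$. For $j>j_1$ we use the second bound, whose exponential terms are smaller than any power of $1/n$.

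If $S(\tau)=\sigma$, then $\|D_j\|_\infty\lesssim2^{-j\sigma}\lesssim t_j$ for $j>j_1$. The other terms then drop out for large $n$.

Otherwise $\tau<\infty$ and $\Gamma>0$. The other terms are at most $(\log n)^2E_j$, and (11) holds with $j_1$ in place of $j_0$. As in Section 3.3, the sum of the $E_j$ over the levels that are not dropped is $O(R_n\log n)$. ∎

### 3.6 Proof of Proposition 2.1

Under (RS), the failure of (ND) means that $\alpha\sigma>d$ and $k=0$. Lemma 3.2 gives $|f|\ge c$ on $A\cap\{f\ne0\}$. Choose a fixed $j$ with $\|D_j\|_\infty\le c/2$ and apply Lemma 3.1.

Under (CS1), choose $s'<s$ and $\beta$ with $1/\alpha<\beta<\min(1,s'-1/\tau)$. For $\tau<\infty$ and each coordinate direction $\omega$, (B) gives

$$\int_0^1y^{-1-s'\tau}\|\Delta^r_{y\omega}f\|_\tau^\tau\,dy<\infty.$$

By Fubini's theorem, the restriction of $f$ to almost every axis-parallel line belongs to $B^{s'}_{\tau,\tau}[0,1]$. It therefore has a $\beta$-Hölder version. For $\tau=\infty$ this conclusion is immediate.

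By (MA), $|f|^{-1/\beta}\mathbb 1_{\{f\ne0\}}$ is integrable on $\mathcal E$, hence on almost every such line. But if a $\beta$-Hölder function has both a zero and a nonzero value, this integral diverges at an endpoint of a component of $\{f\ne0\}$. So the three-valued sign of $f$ is constant on almost every axis-parallel line, and hence almost everywhere on $\mathcal E$.

If $f=0$, the risk is zero. Otherwise $|\mathbb EY|=\int|f|\,d\mathbb P_X\ge c$ by (MA). By Hoeffding's inequality, the linear rule $\operatorname{sign}\sum_iY_i$ then has risk at most $e^{-c'n}$. ∎

## 4 Appendix

### 4.1 Properties of Besov spaces

We use Whitney's inequality in its averaged form (see [7]). For $0<\tau<\infty$ and a cube $Q$ of side $\ell$,

$$\inf_{\deg P<r}\|f-P\|^\tau_{\mathbb L_\tau(Q)}\le C\ell^{-d}\int_{|y|\le\ell}\|\Delta_y^rf\|^\tau_{\mathbb L_\tau(Q_y)}dy,$$

with the usual modification for $\tau=\infty$.

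**Lemma 4.1.** *Assume (B) and let $h=2^{-j}$. Let $P_{\mathcal H}$ be a best $\mathbb L_\tau(\mathcal H^*)$-approximation of $f$ of degree less than $r$. Let $b_{\mathcal H}$ be the essential supremum of $|f-P_{\mathcal H}|$ on $\mathcal H^*$ if $\sigma>0$, and its mean on $\mathcal H^*$ otherwise. Then*

$$\|P_{\mathcal H}\|_{\mathbb L_\infty(\mathcal H^*)}\lesssim1,\qquad\Big\|\sum_{\mathcal H}(f-P_{\mathcal H})\mathbb 1_{\mathcal H}\Big\|_\tau\lesssim h^s,\qquad\|(b_{\mathcal H})\|_{\ell_\tau}\lesssim h^\sigma.$$

*Proof.* For a cube $Q\subset\mathcal E$, let $P_Q$ be a best approximation and put $o_Q=|Q|^{-1/\tau}\|f-P_Q\|_{\mathbb L_\tau(Q)}$. For any family of cubes of side $\ell$ with bounded overlap, Whitney's inequality gives $\|(o_Q)\|_{\ell_\tau}\lesssim\ell^\sigma$. This proves the second bound. The first follows from $|f|\le1$ and the equivalence of quasi-norms on polynomials.

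If $\tau=\infty$, or if $\sigma\le0$ and $\tau\ge1$, then $b_{\mathcal H}\le o_{\mathcal H^*}$ and the third bound follows.

In the other cases, subdivide $\mathcal H^*$ dyadically, and let $Q_i(x)$ be the cube of generation $i$ that contains $x$. For a child $Q'$ of $Q$, we have $\|P_Q-P_{Q'}\|_{\mathbb L_\infty(Q')}\lesssim o_Q$. Also $P_{Q_i(x)}(x)\to f(x)$ at Lebesgue points. Thus $|f(x)-P_{\mathcal H}(x)|\lesssim\sum_{i\ge0}o_{Q_i(x)}$ almost everywhere.

Let $m_{\mathcal H,i}$ be the $\ell_\tau$-norm of the $o_Q$ of generation $i$ in $\mathcal H^*$. Then $\|(m_{\mathcal H,i})_{\mathcal H}\|_{\ell_\tau}\lesssim(2^{-i}h)^\sigma$. If $\sigma>0$, we have $b_{\mathcal H}\lesssim\sum_im_{\mathcal H,i}$. If $\sigma\le0$ and $\tau<1$, we have $b_{\mathcal H}\lesssim\sum_i2^{-id}m_{\mathcal H,i}$, and $\sigma+d>0$. Both series converge geometrically in $\ell_\tau$. ∎

**Lemma 4.2.** *(i) Let $\Phi$ be a fixed smooth function with compact support, or the radial function $\varphi(|\cdot|)$ of Proposition 3.1 with $s\le\beta+1/\tau$. If the points $x_i$ are $c\ell$-separated and $|\xi_i|\le1$, then*

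$$\Big|\sum_{i=1}^{N_1}\xi_i\Phi\big((\cdot-x_i)/\ell\big)\Big|_B\lesssim N_1^{1/\tau}\ell^{-\sigma}.$$

*(ii) If $\alpha\sigma\le d$, then $|\Psi_v|_B\lesssim1$ uniformly in $0<v\le1$.*

*Proof.* (i) We first check that $\|\Delta_y^r\Phi\|_\tau\lesssim|y|^s$. This is clear for smooth $\Phi$, and for $|y|$ bounded below. In the radial case, let $z$ be the distance to the singular sphere. The difference is $O(|y|^\beta)$ where $z\le2r|y|$, and $O(|y|^rz^{\beta-r})$ elsewhere. Integrating in $z$ gives the bound, since $\beta\ge s-1/\tau$ and $r>s$.

For $|y|\le\ell$, the differences of the summands have bounded overlap, and the claim follows by scaling. For $|y|>\ell$, use that the sum has $\mathbb L_\tau$-norm $O((N_1\ell^d)^{1/\tau})$.

(ii) Split $\Psi_v$ with a smooth dyadic partition of unity around $x_0$. The piece at distance $2^{-m}$ has an $r$-th difference whose $\mathbb L_\tau$-norm is at most

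$$C2^{-m(d/\alpha+d/\tau)}\min(1,2^m|y|)^r\lesssim2^{-ms}\min(1,2^m|y|)^r.$$

Sum the $(\tau\wedge1)$-th powers over $m$ and use $0<s<r$. ∎

### 4.2 Two classical inequalities

The Remez inequality of [4] states that, for a polynomial $T$ of degree less than $r$, a cube $Q$ and a subset $F\subset Q$ of positive measure,

$$\sup_Q|T|\le C(d,r)\,(|Q|/|F|)^{r-1}\sup_F|T|.\tag{13}$$

The sublevel set lemma (see [5]) states that, if $g$ is $C^i$ on an interval, $i\ge1$, and $|g^{(i)}|\ge c$ there, then

$$|\{|g|\le y\}|\le C(i)\,(y/c)^{1/i}.\tag{14}$$

## References

[1] J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Ann. Stat.*, 35:608–633, 2007.

[2] A. Balsubramani, S. Dasgupta, Y. Freund, and S. Moran. An adaptive nearest neighbor rule for classification. In *Advances in Neural Information Processing Systems 32*, 2019.

[3] P. Binev, A. Cohen, W. Dahmen, and R. DeVore. Classification algorithms using adaptive partitioning. *Ann. Stat.*, 42:2141–2163, 2014.

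[4] Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.*, 7:345–356, 1973.

[5] A. Carbery, M. Christ, and J. Wright. Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.*, 12:981–1015, 1999.

[6] B. Delyon and A. Juditsky. On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.*, 3:215–228, 1996.

[7] R. A. DeVore and R. C. Sharpley. Besov spaces on domains in $\mathbb R^d$. *Trans. Amer. Math. Soc.*, 335:843–864, 1993.

[8] D. L. Donoho and I. M. Johnstone. Minimax estimation via wavelet shrinkage. *Ann. Stat.*, 26:879–921, 1998.

[9] D. L. Donoho, I. M. Johnstone, G. Kerkyacharian, and D. Picard. Density estimation by wavelet thresholding. *Ann. Stat.*, 24:508–539, 1996.

[10] S. Hayakawa and T. Suzuki. On the minimax optimality and superiority of deep neural network learning over sparse parameter spaces. *Neural Networks*, 123:343–361, 2020.

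[11] O. V. Lepski, E. Mammen, and V. G. Spokoiny. Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Stat.*, 25:929–947, 1997.

[12] E. Mammen and A. B. Tsybakov. Smooth discrimination analysis. *Ann. Stat.*, 27:1808–1829, 1999.

[13] J.-B. Monnier. Classification via local multi-resolution projections. *Electron. J. Stat.*, 6:382–420, 2012. arXiv:1110.6427.

[14] J.-B. Monnier. Minimax optimality of the local multi-resolution projection estimator over Besov spaces. Preprint, 2012.

[15] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[16] Y. Yang. Minimax nonparametric classification, Part I: rates of convergence. *IEEE Trans. Inform. Theory*, 45:2271–2284, 1999.
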